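# SET-VALUED COMPLEMENTARITY PROBLEMS WITH NONCONVEX VALUES AND A NONMONOTONE LEADING TERM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study complementarity problems in $\mathbb R^n$ whose mapping is the sum of a continuous leading term and an $H$-Lipschitz term with arbitrary compact values. If the leading term is expansive on each face of the orthant, we show that solvability for all set-valued terms with a small Lipschitz constant is equivalent to solvability for all such single-valued terms, and we give a linearly convergent algorithm. We characterize the linear leading terms with this set-valued solvability property among nondegenerate matrices and among positive semidefinite matrices. Outside an algebraic hypersurface, they are exactly the Q-matrices.

**Keywords and phrases.** Complementarity problem, $H$-Lipschitz set-valued mapping, nonconvex values, Q-matrix, essential cluster, algorithm.

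2020 Mathematics Subject Classification. 90C33, 47H04, 47J22.

**1. Introduction.** Existence theorems for set-valued complementarity problems come from two sources. Topological arguments need no monotonicity, but they require convex or at least acyclic values; see Saigal [18] and Gowda and Pang [7]. Nadler's contraction principle [17] allows arbitrary compact values. Huang and Cho [9] combined it with a modulus change of variables to treat a strongly monotone leading term perturbed by a composition of $H$-Lipschitz set-valued mappings. The coincidence theorems of Arutyunov [1] and of Dontchev and Frankowska [5] replace strong monotonicity by metric regularity. For a linear leading term, global metric regularity is still a severe restriction: if the solution set of a linear complementarity problem is always nonempty and is $H$-Lipschitz in the constant vector, then the matrix is a P-matrix [15].

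This paper asks which leading terms admit the conclusion of [9]. The obvious necessary condition is solvability for every constant perturbation, which defines the class of Q-matrices in the linear case [4]. We prove the following results.

1. Let the leading term be continuous and expansive, with constant $\alpha$, on each face of the orthant. Then solvability under all small Lipschitz single-valued perturbations implies solvability under all small $H$-Lipschitz set-valued ones, and an iteration converges with ratio $1/2$ (Theorems 4.1 and 4.2). If the leading term is also coercive, every $H$-Lipschitz constant below $2^{-n-3}\alpha$ is allowed (Theorem 4.3).
2. For nondegenerate matrices, a finite recursive condition is necessary and sufficient (Theorem 5.1). For all matrices outside an algebraic hypersurface, it is necessary and sufficient to be a Q-matrix (Theorem 5.2).
3. For a positive semidefinite matrix, it is necessary and sufficient that the homogeneous problem have only the zero solution and that every principal submatrix have nullity at most one (Theorem 5.3).

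Examples show that expansiveness cannot be dropped from the first result and that the admissible constant must decay exponentially with $n$. We do not determine the exact exponent, and we do not classify matrices that are both degenerate and not positive semidefinite.

Our method nests Nadler's selections inside a shrinking sequence of essential sets of solutions. Essential sets, and the gluing argument that produces them, go back to Kinoshita [12]. Localization by degree is familiar from generalized bisection [10], and the diameter estimate in Lemma 3.1 is a form of the Lipschitz lightness of Cheeger and Kleiner [3]. To our knowledge, these ideas have not previously been combined to handle nonconvex values without metric regularity.

**2. Preliminaries.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the Euclidean norm and inner product, $B(y,r)$ for a closed ball, and $w^\pm=\frac12(|w|\pm w)$, where $|w|$ is taken componentwise. The family of nonempty compact subsets of $X\subset\mathbb R^n$ is $CB(X)$, and $H$ is the Hausdorff metric. A mapping $T$ into $CB(\mathbb R^n)$ is *$\eta$-Lipschitz* if $H(T(u),T(u'))\le\eta\|u-u'\|$.

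Let $\varphi:\mathbb R^n_+\to\mathbb R^n$ be continuous and let $T:\mathbb R^n_+\to CB(\mathbb R^n)$. We consider the following problem.

Find $u\in\mathbb R^n$ and $y\in T(u)$ such that
$$u\ge0,\qquad \varphi(u)+y\ge0,\qquad (u,\varphi(u)+y)=0. \tag{2.1}$$

Huang and Cho [9] seek $u$, $x\in F(u)$, $y\in G(u)$ and $z\in Q(y)$ such that
$$u\ge0,\qquad f(x)+g(z)\ge0,\qquad (u,f(x)+g(z))=0, \tag{2.2}$$
where $f,g$ are Lipschitz, $F,G,Q$ are $H$-Lipschitz on $\mathbb R^n$ with compact values, and $f\circ F$ is strongly monotone. These assumptions force $f\circ F$ to be single-valued, by a known argument (cf. [14]). Indeed, let $x,x'\in F(u)$ and $p=f(x)-f(x')$, and choose $x_t\in F(u+tp)$ with $x_t\to x'$ as $t\downarrow0$. Then $(f(x_t)-f(x),p)\ge0$, and the limit gives $p=0$. Thus (2.2) is the case $\varphi=f\circ F$, $T=g\circ Q\circ G$ of (2.1).

For $y\in\mathbb R^n$, let $S(y)$ be the set of all $u$ satisfying (2.1). The modulus substitution $u=w^+$, $\varphi(u)+y=w^-$ gives
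$$S(y)=\{w^+:\Phi(w)=y\},\qquad \Phi(w)=w^--\varphi(w^+). \tag{2.3}$$

**DEFINITIONS 2.1.**

(1) The mapping $\varphi$ is *$\alpha$-expansive on faces*, where $\alpha>0$, if
$$\|\varphi_I(u)-\varphi_I(u')\|\ge\alpha\|u-u'\| \tag{2.4}$$
for all $I\subset\{1,\dots,n\}$ and all $u,u'\ge0$ vanishing outside $I$.

(2) The mapping $\varphi$ is *$\sigma$-stable* if, for every bounded $\sigma$-Lipschitz $h:\mathbb R^n_+\to\mathbb R^n$, there is $u\in S(h(u))$. We call such a point a *solution for $h$*.

(3) The number $\sigma(\varphi)$ is the supremum of all $\sigma>0$ for which $\varphi$ is $\sigma$-stable. The number $\eta(\varphi)$ is the supremum of all $\eta>0$ such that (2.1) is solvable for every $\eta$-Lipschitz $T$. An empty supremum is $0$.

Clearly $\eta(\varphi)\le\sigma(\varphi)$. Strong monotonicity implies (2.4) by the Cauchy–Schwarz inequality. A matrix $M$ is *nondegenerate* if all its principal minors are nonzero, whatever their signs. In that case $\varphi(u)=Mu$ satisfies (2.4) with $1/\alpha=\max_I\|M_{II}^{-1}\|$.

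We use three known results. The first follows from Kirszbraun's extension theorem by projecting onto the ball.

**LEMMA 2.1.** *A $\sigma$-Lipschitz mapping from a subset of $\mathbb R^n$ into a closed ball $B\subset\mathbb R^n$ extends to a $\sigma$-Lipschitz mapping from $\mathbb R^n$ into $B$.*

**LEMMA 2.2** [13, 17]. *Let $R,R':\mathbb R^n_+\to CB(\mathbb R^n_+)$ be $\frac12$-Lipschitz. Their fixed point sets are nonempty and compact, and*
$$H(\operatorname{Fix}R,\operatorname{Fix}R')\le2\sup_uH(R(u),R'(u)).$$

**LEMMA 2.3** [2, Theorem 1.15]. *Let $W$ be a matrix with $n$ rows whose entries are algebraically independent over $\mathbb Q$. For a set $A$ of column indices, let $W_A$ be the span of those columns. If $|A_i|\le n$ for $1\le i\le m$, then*
$$\dim\bigcap_{i=1}^mW_{A_i}=\max\Big\{\sum_{t=1}^s\Big|\bigcap_{i\in P_t}A_i\Big|-(s-1)n\Big\}, \tag{2.5}$$
*where the maximum is over all partitions $P_1,\dots,P_s$ of $\{1,\dots,m\}$.*

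**3. Algorithms.** In this section $\varphi$ is continuous, $\alpha$-expansive on faces and $\sigma$-stable, with $0<\sigma<\infty$. Put
$$C=2^{n+1}\Big(\frac1\alpha+\frac1\sigma\Big). \tag{3.1}$$
By (2.4), $S(y)$ contains at most one point with each support, so it is finite. Its points may appear and disappear as $y$ varies. We therefore follow groups of solutions.

Let $B$ be a closed ball of radius $r>0$ and let $S(B)=\bigcup_{y\in B}S(y)$. Call two points of $S(B)$ equivalent if they are joined by a finite chain in $S(B)$ whose steps have length at most $2r/\sigma$. The equivalence classes are the *clusters* of $S(B)$. A cluster is *essential* if it contains a solution for every $\sigma$-Lipschitz $h:\mathbb R^n_+\to B$.

**LEMMA 3.1.** *Every cluster of $S(B)$ has diameter at most $Cr$.*

**PROOF.** Suppose that $u\in S(y)$ and $u'\in S(y')$ have the same support $I$, where $y,y'\in B$. Then $\varphi_I(u)=-y_I$ and $\varphi_I(u')=-y'_I$, so $\|u-u'\|\le2r/\alpha$.

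Now take any chain. From its first member, jump to the last member with the same support. If this is not the end, take one step along the chain and repeat. No support is used for two jumps. Hence we reach the end after at most $2^n$ jumps, each of length at most $2r/\alpha$, and fewer than $2^n$ steps, each of length at most $2r/\sigma$. $\square$

**LEMMA 3.2.** *The set $S(B)$ has an essential cluster. If $U$ is such a cluster and $B'\subset B$ is a closed ball of positive radius, then $U$ contains an essential cluster of $S(B')$.*

**PROOF.** We begin with the second assertion. The radius $r'$ of $B'$ is at most $r$, so each cluster of $S(B')$ lies in one cluster of $S(B)$. Thus $U\cap S(B')$ is a union of clusters $V$ of $S(B')$.

Suppose that none of these is essential. For each $V$, choose a $\sigma$-Lipschitz $h_V:\mathbb R^n_+\to B'$ with no solution in $V$, and define $h=h_V$ on $V$. Points of different clusters are more than $2r'/\sigma$ apart, while their images are at most $2r'$ apart. Hence $h$ is $\sigma$-Lipschitz on $U\cap S(B')$. By Lemma 2.1, it extends to a $\sigma$-Lipschitz mapping into $B'$. If $U\cap S(B')$ is empty, take any constant mapping into $B'$.

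Since $U$ is essential and $B'\subset B$, there is a solution $u\in U$ for $h$. As $h(u)\in B'$, this point lies in $U\cap S(B')$, and so in some $V$. This contradicts the choice of $h_V$.

For the first assertion, use the same argument with $B'=B$ and $U=\mathbb R^n_+$. The solution for $h$ now exists by $\sigma$-stability. $\square$

These lemmas lead to the following algorithm.

**ALGORITHM 3.1.** Let $T$ be $\eta$-Lipschitz. Choose $u_0\ge0$, $y_0\in T(u_0)$, and $r_0>0$ such that $r_0\ge2\eta\|u-u_0\|$ for all $u\in S(y_0)$. For $k=0,1,2,\dots$, put $r_k=2^{-k}r_0$ and $B_k=B(y_k,r_k)$, and choose
$$\begin{aligned}
&\text{an essential cluster }U_k\text{ of }S(B_k),\text{ with }U_k\subset U_{k-1}\text{ if }k\ge1,\\
&u_{k+1}\in U_k\cap S(y_k),\\
&y_{k+1}\in T(u_{k+1})\text{ with }\|y_{k+1}-y_k\|\le H(T(u_k),T(u_{k+1})).
\end{aligned} \tag{3.2}$$
For $y_{k+1}$ one may take a point of $T(u_{k+1})$ nearest to $y_k$.

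Degree theory gives a concrete way to choose the clusters. If $\Phi(w)=y$, then (2.4) gives $\alpha\|w^+\|\le\|y\|+\|\varphi(0)\|$. It follows that $\Phi$ is proper and has a Brouwer degree $\deg\Phi$.

For a cluster $U$ of $S(B)$, the set $Z=\{w\in\Phi^{-1}(B):w^+\in U\}$ is compact and relatively open in $\Phi^{-1}(B)$. Choose a bounded open $\Omega\supset Z$ with $\overline\Omega\cap\Phi^{-1}(B)=Z$, and put
$$\operatorname{ind}U=\deg(\Phi,\Omega,y),\qquad y\in B.$$
This does not depend on $y$, because $\Phi(\partial\Omega)$ misses $B$. If $\operatorname{ind}U\ne0$, the homotopy $\Phi(w)-(1-t)y-th(w^+)$ shows that $U$ is essential.

By additivity, the indices of the clusters of $S(B)$ add up to $\deg\Phi$. Likewise, for $B'\subset B$, the indices of the clusters of $S(B')$ inside $U$ add up to $\operatorname{ind}U$. This discussion did not use stability. It shows that $\deg\Phi\ne0$ implies $\sigma$-stability for every $\sigma$, and it yields the following special case of Algorithm 3.1.

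**ALGORITHM 3.2.** If $\deg\Phi\ne0$, carry out Algorithm 3.1, always choosing $U_k$ with nonzero index.

For $\varphi(u)=Mu$, the set $S(B)$ is a union of at most $2^n$ compact convex sets, whose mutual distances determine the clusters. For almost every $y\in B$,
$$\operatorname{ind}U=(-1)^n\sum_{u\in U\cap S(y)}\operatorname{sign}\det M_{I(u)I(u)},$$
where $I(u)$ is the support of $u$. Each step uses one selection from $T$, although the other work may be exponential in $n$.

**4. Existence and convergence.** We now prove the main theorem.

**THEOREM 4.1.** *Let $\varphi:\mathbb R^n_+\to\mathbb R^n$ be continuous, $\alpha$-expansive on faces and $\sigma$-stable, with $0<\sigma<\infty$. Let $T:\mathbb R^n_+\to CB(\mathbb R^n)$ be $\eta$-Lipschitz, where*
$$\eta\le2^{-n-3}\Big(\frac1\alpha+\frac1\sigma\Big)^{-1}. \tag{4.1}$$
*Then Algorithm 3.1 is well defined, and its sequences converge to a solution $u,y$ of problem (2.1). Moreover,*
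$$\|u_{k+1}-u\|\le Cr_02^{-k},\qquad \|y_k-y\|\le r_02^{-k}. \tag{4.2}$$

**PROOF.** Condition (4.1) says that $\eta C\le1/4$. Lemma 3.2 provides $U_0$.

Suppose that $U_0,\dots,U_k$ have been chosen. Applying the definition of an essential cluster to the constant mapping $h\equiv y_k$, we find $u_{k+1}\in U_k\cap S(y_k)$. The point $y_{k+1}$ exists because $T$ has compact values. We claim that
$$\|y_{k+1}-y_k\|\le r_{k+1}. \tag{4.3}$$
For $k=0$, this follows from the choice of $r_0$. For $k\ge1$, both $u_k$ and $u_{k+1}$ belong to $U_{k-1}$, so Lemma 3.1 gives
$$\|y_{k+1}-y_k\|\le\eta\|u_{k+1}-u_k\|\le\eta Cr_{k-1}\le\tfrac14r_{k-1}=r_{k+1}.$$
Since $r_k=2r_{k+1}$, inequality (4.3) implies $B_{k+1}\subset B_k$. Lemma 3.2 now provides $U_{k+1}\subset U_k$, and the induction continues.

For $j>k$ we have $u_j\in U_k$ and $y_j\in B_k$. Hence both sequences converge, and their limits satisfy (4.2). Passing to the limit in $u_{k+1}\in S(y_k)$ gives $u\in S(y)$. Finally,
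$$\operatorname{dist}(y,T(u))\le\|y-y_k\|+\eta\|u_k-u\|\longrightarrow0,$$
so $y\in T(u)$. $\square$

Letting $\sigma$ increase to $\sigma(\varphi)$, we obtain the following comparison, with $1/0=\infty$ and $1/\infty=0$.

**THEOREM 4.2.** *If $\varphi$ is continuous and $\alpha$-expansive on faces, then*
$$\frac1{\sigma(\varphi)}\le\frac1{\eta(\varphi)}\le2^{n+3}\Big(\frac1\alpha+\frac1{\sigma(\varphi)}\Big). \tag{4.4}$$
*In particular, $\eta(\varphi)>0$ if and only if $\sigma(\varphi)>0$.*

Call $\varphi$ *coercive* if $(\varphi(u),u)/\|u\|\to\infty$ as $\|u\|\to\infty$ in $\mathbb R^n_+$.

**THEOREM 4.3.** *Let $\varphi$ be continuous and $\alpha$-expansive on faces. Suppose that $\varphi$ is coercive or that $\deg\Phi\ne0$. Then (2.1) is solvable for every $\eta$-Lipschitz $T$ with $\eta<2^{-n-3}\alpha$. In particular, (2.2) is solvable if $f\circ F=\varphi$ and the product of the Lipschitz constants of $g,Q,G$ is less than $2^{-n-3}\alpha$.*

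**PROOF.** If $\varphi$ is coercive, so is $\varphi+h$ for every bounded continuous $h$. The Hartman–Stampacchia theorem [8] then gives a solution for $h$, so $\sigma(\varphi)=\infty$. The same conclusion for $\deg\Phi\ne0$ was obtained in Section 3. Apply Theorem 4.2. $\square$

For strongly monotone $\varphi$, the bound $\eta<\alpha$ in [9] is better than ours. The purpose of Theorem 4.3 is to remove that hypothesis. For instance, it applies with $\eta<1/32$ to the matrix $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$, which is not a P-matrix.

**5. Linear leading terms.** Let $\varphi(u)=Mu$, and write $\eta(M)$, $\sigma(M)$ and
$$\Phi_M(w)=w^--Mw^+.$$
A constant term can be included in $T$. By (2.3), $M$ is a Q-matrix exactly when $\Phi_M$ is onto. This is necessary for $\eta(M)>0$.

Suppose that $M$ is nondegenerate. Then $\Phi_M$ has finite fibers and vanishes only at $0$. Given $w$, let $I,J,K$ be the sets of indices at which $w$ is positive, zero and negative, respectively. The *reduced matrix at $w$* is
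$$N(w)=M_{JJ}-M_{JI}M_{II}^{-1}M_{IJ}. \tag{5.1}$$
It is nondegenerate by Schur's determinant formula, and its order is less than $n$ if $w\ne0$.

**DEFINITION 5.1.** The class $\mathbf Q^*$ is defined by induction on the order. It contains the empty matrix. A nondegenerate matrix $M$ of positive order belongs to $\mathbf Q^*$ if every $q\ne0$ can be written as $q=\Phi_M(w)$ with $N(w)\in\mathbf Q^*$.

The matrix $N(w)$ depends only on the signs of $w$. The definition therefore asks whether a finite family of relatively open polyhedral cones covers $\mathbb R^n\setminus\{0\}$. Local and inductive studies of such coverings for Q-matrices appear in [6, 11].

We need the local form of $\Phi_M$. For small $x$, with coordinates grouped as $I,J,K$,
$$\Phi_M(w+x)=\Phi_M(w)+D_w(x),\qquad D_w(x)=(0,x_J^-,-x_K)-M(x_I,x_J^+,0). \tag{5.2}$$
Define the invertible linear mapping
$$\Lambda y=(y_{I\cup K},\ y_J-M_{JI}M_{II}^{-1}y_I).$$
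The mapping $x\mapsto((D_w(x))_{I\cup K},x_J)$ is a bi-Lipschitz homeomorphism fixing $0$, since one can solve successively for $x_J$, $x_I$ and $x_K$. Denoting its inverse by $\chi$, we obtain from (5.1) and (5.2)
$$\Lambda D_w(\chi(a,b))=(a,\Phi_{N(w)}(b)). \tag{5.3}$$

Let $D:\mathbb R^m\to\mathbb R^m$ be continuous and positively homogeneous, and suppose that it vanishes only at $0$. Call $D$ *firm* if, for some $\sigma>0$, the equation $D(x)=h(x)$ is solvable for every bounded $\sigma$-Lipschitz $h:\mathbb R^m\to\mathbb R^m$. The mapping on $\mathbb R^0$ is firm. If $\|D(x)\|\ge c\|x\|$ with $c>0$, and $\sigma\le c/2$, every solution satisfies
$$\|x\|\le2\|h(0)\|/c. \tag{5.4}$$
Composing $h$ with the projection onto a ball about $0$ of this radius shows that boundedness of $h$ may be omitted from the definition.

**LEMMA 5.1.** *Let $M$ be nondegenerate.*

(1) *$\sigma(M)>0$ if and only if $\Phi_M$ is firm.*

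(2) *$D_w$ is firm if and only if $\Phi_{N(w)}$ is firm.*

(3) *$\Phi_M$ is firm if and only if every $q\ne0$ has a preimage $w$ for which $D_w$ is firm.*

**PROOF.** (1) If $\Phi_M$ is firm, apply the definition to $h(w^+)$ and use (2.3).

Conversely, let $h:\mathbb R^n\to\mathbb R^n$ be bounded and $\sigma$-Lipschitz, with $\sigma\le1/2$. The contraction principle defines $\tilde h(u)$ by
$$\tilde h(u)=h(u-Mu-\tilde h(u)).$$
This mapping is bounded and $2\sigma\|\mathrm{Id}-M\|$-Lipschitz. For small $\sigma$, it has a solution $u$. Then $w=u-Mu-\tilde h(u)$ satisfies $\Phi_M(w)=\tilde h(u)=h(w)$.

(2) Put $N=N(w)$. By (5.3), $D_w$ is firm exactly when $(a,b)\mapsto(a,\Phi_N(b))$ is firm. Perturbations of the form $(0,h''(b))$ show that this implies firmness of $\Phi_N$.

Conversely, let $h=(h',h'')$ be bounded and $\sigma$-Lipschitz, with $\sigma\le1/2$. The equation $a=h'(a,b)$ has a unique solution $a(b)$, which is $1$-Lipschitz in $b$. It remains to solve $\Phi_N(b)=h''(a(b),b)$, whose right side is bounded and $2\sigma$-Lipschitz.

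(3) Assume the condition on preimages. For each unit vector $q$, choose a preimage $w_q$ with $D_{w_q}$ firm. Let $c_q$ and $\sigma_q\le c_q/2$ be constants for $D_{w_q}$ as above, and let (5.2) hold for $\|x\|\le\rho_q$, where $\rho_q>0$. Put $\varepsilon_q=c_q\rho_q/4$.

Suppose that $h$ is $\sigma$-Lipschitz and that
$$\|h(0)-q\|<\varepsilon_q,\qquad \sigma\le\sigma_q,\qquad \sigma\|w_q\|\le\varepsilon_q.$$
The equation $D_{w_q}(x)=h(w_q+x)-q$ has a solution, and (5.4) gives $\|x\|\le\rho_q$. Therefore $\Phi_M(w_q+x)=h(w_q+x)$.

Finitely many of the open balls with centers $q$ and radii $\varepsilon_q$ cover the unit sphere. Hence one $\sigma>0$ works for all $h$ with $\|h(0)\|=1$. If $t=\|h(0)\|>0$, apply this to $h(t\,\cdot)/t$. If $h(0)=0$, take $w=0$. Thus $\Phi_M$ is firm.

Conversely, suppose that some $q$ has preimages $w^1,\dots,w^m$ and that no $D_{w^i}$ is firm. If $m=0$, the constant $h\equiv q$ shows that $\Phi_M$ is not firm. Otherwise fix $\sigma>0$. Choose $\sigma$-Lipschitz mappings $h_i$, bounded in norm by a number $b>0$, such that $D_{w^i}=h_i$ has no solution.

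Take disjoint closed balls about the $w^i$ on which (5.2) holds. Outside their union, $\|\Phi_M-q\|\ge\delta$ for some $\delta>0$. On the $i$th ball, define
$$h(w)=q+\varepsilon h_i\big((w-w^i)/\varepsilon\big).$$
For small $\varepsilon>0$, this mapping is $\sigma$-Lipschitz on the union of the balls, and $\varepsilon b<\delta$. Extend it by Lemma 2.1, with values in $B(q,\varepsilon b)$. The equation $\Phi_M=h$ has no solution outside the balls. By homogeneity of $D_{w^i}$, it has none inside them. Since $\sigma$ was arbitrary, $\Phi_M$ is not firm. $\square$

**THEOREM 5.1.** *For a nondegenerate matrix $M$,*
$$\eta(M)>0\iff\sigma(M)>0\iff M\in\mathbf Q^*.$$

**PROOF.** The first equivalence is Theorem 4.2. The second follows from Lemma 5.1 by induction on the order. $\square$

For almost all matrices, the recursive condition reduces to the obvious necessary one.

**THEOREM 5.2.** *For each $n$, there is a nonzero polynomial $p_n$ in $n^2$ variables with the following property. If $p_n(M)\ne0$, then $M$ is nondegenerate, and $\eta(M)>0$ if and only if $M$ is a Q-matrix.*

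**PROOF.** We first show, by induction on $n$, that a Q-matrix $M$ with algebraically independent entries belongs to $\mathbf Q^*$. The empty matrix, regarded as a Q-matrix, starts the induction.

The matrix $M$ is nondegenerate. Each reduced matrix also has algebraically independent entries: replacing the block $M_{JJ}$ by $N(w)$ gives another set of $n^2$ generators of the field $\mathbb Q(M)$. It is therefore enough to show that every $q\ne0$ has a preimage whose reduced matrix is a Q-matrix.

Put $W=[\mathrm{Id},-M]$. Choose a real $n\times n$ matrix $V$ with entries algebraically independent over $\mathbb Q(M)$. The $2n^2$ entries of $VW$ generate $\mathbb Q(V,M)$ and so are algebraically independent. Hence (2.5) holds for $VW$, and therefore for $W$.

Let $w^1,\dots,w^m$ be all the preimages of $q$. Put $z^i=((w^i)^-,(w^i)^+)$, so that $Wz^i=q$. Let $A_i$ be the support of $z^i$, and let $L_i=W_{A_i}$. The columns indexed by $A_i$ are linearly independent.

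Take a maximizing partition in (2.5), and put $C_t=\bigcap_{i\in P_t}A_i$. The subspace $\bigcap_tW_{C_t}$ is contained in $\bigcap_iL_i$ and has dimension at least $\sum_t|C_t|-(s-1)n$. The two subspaces are therefore equal. In particular, $q\in W_{C_t}$ for every $t$.

For $i\in P_t$, the representation of $q$ by the columns indexed by $A_i$ is unique, and all its coefficients are nonzero. Thus $A_i=C_t$, and all $z^i$ with $i\in P_t$ coincide. Every $P_t$ is consequently a singleton, and (2.5) becomes
$$\operatorname{codim}\bigcap_iL_i=\sum_i\operatorname{codim}L_i.$$
It follows that the natural mapping
$$\mathbb R^n\longrightarrow\prod_{i=1}^m\mathbb R^n/L_i \tag{5.5}$$
is onto.

The mapping $\Lambda$ associated with $w^i$ sends $L_i$ onto $\mathbb R^{I\cup K}\times\{0\}$. By (5.3), the range of $D_{w^i}$ is invariant under translation by $L_i$. It is all of $\mathbb R^n$ exactly when $N(w^i)$ is a Q-matrix.

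Suppose that no $N(w^i)$ is a Q-matrix. By (5.5), there is a vector $p$ outside all these ranges. For $t>0$, choose $w_t$ with $\Phi_M(w_t)=q+tp$. As $t\downarrow0$, the points $w_t$ stay bounded, and a subsequence converges to some $w^i$. Then (5.2) gives $tp=D_{w^i}(w_t-w^i)$ for some $t>0$, a contradiction. This completes the induction.

By the Tarski–Seidenberg theorem and induction on the order, the Q-matrices and the matrices in $\mathbf Q^*$ form semialgebraic sets. Their difference contains no matrix with algebraically independent entries, so it has empty interior. It therefore lies in the zero set of a nonzero polynomial. Multiply this polynomial by all principal minors to obtain $p_n$, and apply Theorem 5.1. $\square$

The condition $p_n(M)\ne0$ cannot be replaced by nondegeneracy. Kelly and Watson [11] found a nondegenerate Q-matrix $M$ of order four that is a limit of matrices $M'$ which are not Q-matrices. The perturbations $(M'-M)u+q$ show that $\eta(M)=0$.

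For degenerate matrices, nonconvex values create a new obstruction. We use a Lipschitz version of the classical fixed-point-free arc-valued mapping of a disk (cf. [19]). For $\|x\|\le1/2$ in $\mathbb R^2$, let $\Gamma(x)$ be the unit circle. Otherwise let $\Gamma(x)$ be the closed arc of that circle with midpoint $x/\|x\|$ and half-length $\pi(2-2\|x\|)^+$. When $x$ moves at unit speed, the midpoint moves at speed at most $2$ and the half-length changes at rate at most $2\pi$. Thus $\Gamma$ is $9$-Lipschitz, and
$$\Gamma(x)=\{x/\|x\|\}\ \text{ if }\|x\|\ge1,\qquad -x\notin\Gamma(x)\ \text{ for all }x. \tag{5.6}$$

**THEOREM 5.3.** *Let $M$ be positive semidefinite, not necessarily symmetric. Then $\eta(M)>0$ if and only if $S(0)=\{0\}$ and every principal submatrix of $M$ has nullity at most one.*

**PROOF.** *Necessity.* Suppose that $0\ne z\in S(0)$. Then $(z,Mz)=0$, so $M^{\mathsf T}z=-Mz\le0$. Hence $(z,Mu-z)<0$ for all $u\ge0$, and $S(-z)$ is empty.

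Next suppose that some $M_{II}$ has nullity at least two. Choose an $n\times2$ matrix $E$ whose columns are orthonormal, vanish outside $I$, and lie in $\ker M_{II}^{\mathsf T}$ on $I$. Let $\bar u$ and $\bar v$ be the indicator vectors of $I$ and of its complement. For $\varepsilon,\delta>0$, define
$$T(u)=\bar v-M\bar u+\varepsilon(u-\bar u)+\varepsilon\delta E\,\Gamma\big(E^{\mathsf T}(u-\bar u)/\delta\big).$$
This mapping is $10\varepsilon$-Lipschitz.

Suppose that $u,y$ solve (2.1). Put $v=Mu+y$ and $x=E^{\mathsf T}(u-\bar u)/\delta$. For some $e\in\Gamma(x)$,
$$v-\bar v=(M+\varepsilon\,\mathrm{Id})(u-\bar u)+\varepsilon\delta Ee. \tag{5.7}$$
Complementarity gives $(v-\bar v,u-\bar u)\le0$. Therefore $\|u-\bar u\|\le\delta$ and $\|v-\bar v\|\le(\|M\|+2\varepsilon)\delta$.

Choose $\delta$ so that both bounds are less than $1$. Then $u$ is positive on $I$ and $v$ is positive outside $I$. Hence $v-\bar v$ vanishes on $I$ and $u-\bar u$ vanishes outside $I$. Multiplying (5.7) by $E^{\mathsf T}$ gives $0=\varepsilon\delta(x+e)$, contrary to (5.6). Since $\varepsilon$ was arbitrary, $\eta(M)=0$.

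*Sufficiency.* The nontrivial kernels of the principal submatrices form finitely many lines. Choose $d>0$ orthogonal to none of them, and put $P=M+dd^{\mathsf T}$. If $P_{II}z=0$, then $(z,M_{II}z)+(d_I,z)^2=0$. This gives $(d_I,z)=0$ and $M_{II}z=0$, so $z=0$.

Thus $P$ is positive semidefinite and nondegenerate, and hence is a P-matrix. Its linear complementarity problem with constant vector $y$ has a unique solution $\pi(y)$. The mapping $\pi$ is positively homogeneous and Lipschitz [4], say with constant $\ell$.

Put $u^*=\pi(-d)$ and $t=(d,u^*)$. Complementarity gives $(u^*,Mu^*)+t^2-t=0$, so $t\le1$. If $t=1$, then $Pu^*-d=Mu^*$, so $u^*\in S(0)=\{0\}$, which is impossible. Hence $t<1$. Choose $\eta>0$ with
$$\ell\eta\le\tfrac12,\qquad t+2\ell\eta\|d\|\,\|u^*\|<1. \tag{5.8}$$

Let $T$ be $\eta$-Lipschitz. By Lemma 2.2, the sets
$$Z(s)=\{u\ge0:u\in\pi(T(u)-sd)\},\qquad s\ge0,$$
are nonempty, compact and $H$-Lipschitz in $s$. Thus $\mu(s)=\max_{u\in Z(s)}(d,u)$ is continuous, and $\mu(0)\ge0$.

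Let $b=\max_{y\in T(0)}\|y\|$. For $u\in Z(s)$, we have $\|u-su^*\|\le\ell(b+\eta\|u\|)$, and therefore
$$\|u-su^*\|\le2\ell(b+\eta s\|u^*\|).$$
By (5.8), $\mu(s)<s$ for large $s$. Hence $\mu(s)=s$ for some $s\ge0$. For this $s$, there are $u$ and $y\in T(u)$ with $u=\pi(y-sd)$ and $(d,u)=s$. Since $Pu+y-sd=Mu+y$, they solve (2.1). $\square$

We close with two examples concerning the hypotheses of Section 4.

**EXAMPLE 5.1.** Let $M$ be the $3\times3$ matrix of ones. It is coercive on the orthant, so $\sigma(M)=\infty$. It has nullity two, so $\eta(M)=0$ by Theorem 5.3. Thus expansiveness on faces cannot be omitted from Theorem 4.2.

**EXAMPLE 5.2.** For every even $n\ge4$, there is a coercive matrix $M$ that is $(1/n)$-expansive on faces and satisfies
$$\eta(M)\le72\cdot2^{-n/2}. \tag{5.9}$$

Write $n=2(m+1)$. Adapting Murty's triangular matrix [16], define $A$ on the coordinates $u_0,\dots,u_m$ by
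$$(Au)_0=s_m,\qquad (Au)_k=s_{k-1}+u_k\quad(1\le k\le m),$$
where $s_k=u_0+2(u_1+\dots+u_k)$. Put $M=A\oplus A$. This matrix is nonnegative with unit diagonal, so it is coercive.

If $Au=b$, then $s_m=b_0$, $s_{k-1}=2b_k-s_k$ and $u_k=b_k-s_{k-1}$. Consequently $A^{-1}$ exists and has entries of absolute value at most $2$. A principal submatrix containing the index $0$ has the same form as $A$. For one omitting that index, solve the same recursion forward from $s_0=0$, which gives the same bound. Thus $\|M_{II}^{-1}\|\le2(m+1)=n$ for every $I$.

Put $q_0=2^{-m}-1$ and $q_k=2^{-k}-1$ for $1\le k\le m$. Let $a\in\mathbb R^2$ consist of the zeroth coordinates of the two blocks. Define $T(u)$ by adding
$$2^{1-m}\,\Gamma(2a-(1,1))$$
to the two zeroth coordinates of $q\oplus q$. Its Lipschitz constant is at most $36\cdot2^{-m}=72\cdot2^{-n/2}$.

Suppose that (2.1) has a solution, with selected point $e\in\Gamma(2a-(1,1))$. Choose a block $i$ with $|e_i|>1/2$, and in that block put $x_k=s_k+2^{-k}-1$. Complementarity in coordinates $1,\dots,m$ gives
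$$u_k=(2^{-k}-x_{k-1})^+,\qquad x_k=|x_{k-1}-2^{-k}|,\qquad x_0=a_i.$$
Thus $x_m\ge0$, and $x_m\le2^{-m}$ whenever $a_i\le1$. The component complementary to $a_i$ is $x_m+2^{1-m}e_i$.

If $e_i>1/2$, this component is positive, so $a_i=0$, and (5.6) gives $e_i<0$. If $e_i<-1/2$, its nonnegativity forces $a_i>1$, and (5.6) gives $e_i>0$. Both cases are contradictory, which proves (5.9).

Hence, for even $n\ge4$, the best constant that can replace $2^{-n-3}$ in Theorem 4.3 lies between $2^{-n-3}$ and $72n\,2^{-n/2}$.
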